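# One Kink in a Convex Distance Toll Can Make Simplicial Decomposition Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lawphongpanich and Yin (2012) use simplicial decomposition to find a user equilibrium when the toll is a maximum of affine functions of the distance travelled in a tolling area. They prove that the algorithm is finite. We determine how far this guarantee can be improved.

For every fixed toll of this type that has a kink, e.g., a three-part tariff, we construct networks of size polynomial in $n$ on which the algorithm takes more than $2^n$ iterations. The networks have one origin-destination pair, linear demand, and travel times that all have slope one. The algorithm starts with no paths, keeps every path it generates, and may break ties arbitrarily. The same construction shows that the general $O(1/\epsilon)$ bound for reaching tolerance $\epsilon$ is tight up to polylogarithmic factors, already on networks of size polylogarithmic in $1/\epsilon$.

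The tolls without a kink are the two-part schemes. For these, we prove an iteration bound that is polynomial in the network size and logarithmic in $1/\epsilon$. It assumes a common origin, Lipschitz inverse demands, and travel-time slopes bounded above and away from zero. Its constants depend on these bounds, the total demand, and the access fee.

## EXECUTIVE SUMMARY

This report establishes three facts about simplicial decomposition under nonlinear tolls:

- A single increase in the per-mile rate, such as the end of a free mileage allowance, can force exponentially many iterations. This can happen even when each iteration is easy.
- Under such a toll, the worst-case convergence rate is essentially the one already guaranteed by the Frank-Wolfe method. Storing all paths and re-optimizing their flows does not improve it.
- Two-part pricing, which includes area-based and linear pricing, is the only exception in this family of tolls. With one origin-destination pair, unit slopes, bounded demand and rational data, any fixed two-part scheme leads to exact termination in polynomially many iterations.

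## CHAPTER 1: INTRODUCTION

Path generation refers to solving a traffic equilibrium problem with a short list of paths and extending the list whenever a cheaper path is found. In simplicial decomposition (SD), the flows on all listed paths are re-optimized after each extension. The method goes back to Holloway (1974) and von Hohenbalken (1977), and it has a long record in traffic assignment (see, e.g., Hearn et al., 1987, and Larsson and Patriksson, 1992). Working with paths is especially natural when the cost of a trip is not a sum of link costs, the setting of Gabriel and Bernstein (1997).

Distance-based tolls are a practical source of such costs. Lawphongpanich and Yin (2012) consider tolls that are piecewise linear in the distance driven inside a tolling area. When the toll is the maximum of its linear pieces, they formulate the equilibrium problem as a convex program and solve it by SD. They prove that SD stops, the main reason being that there are finitely many paths. In their experiments it stops after a handful of iterations. They also observe longer running times for three-part than for two-part pricing and attribute these to binary variables in the path-generation problem. This leaves open whether the shape of the toll can affect the number of iterations itself.

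The literature on convergence rates does not settle this question. SD is a fully corrective version of the method of Frank and Wolfe (1956), so it reaches tolerance $\epsilon$ in $O(1/\epsilon)$ iterations (see, e.g., Jaggi, 2013). For strongly convex and related objectives on polytopes, Lacoste-Julien and Jaggi (2015), Garber and Hazan (2016), and Beck and Shtern (2017) prove linear rates for several Frank-Wolfe variants. These rates involve geometric constants that can be exponentially small (Rademacher and Shu, 2022). A small constant, however, does not imply a slow algorithm.

Among lower bounds, those of Jaggi (2013), Klein and Young (2015), and Grimmer and Liu (2026) apply to broad classes of methods but are at most polynomial in the dimension. The low-dimensional bounds of Halbey et al. (2026) concern the Frank-Wolfe method without re-optimization. Closest to our work are two exponential examples. One is for Kelley's cutting-plane method on a nonsmooth problem over a ball (Nesterov, 2004, Section 3.3). The other, by De Loera et al. (2020), is for Wolfe's minimum-norm-point method. It uses a minimum-norm insertion rule and relies on discarded points re-entering, which cannot happen when all paths are kept.

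This report shows that the shape of the toll is decisive. To isolate its effect, we consider *unit instances*. These have one origin-destination (OD) pair, travel times of the form $c_a+v_a$, and inverse demand $\max\{U-d,0\}$. For every toll in the above family that has a kink, Theorem 4.1 gives unit instances with bounded $U$ and $n^{O(1)}$ links on which SD takes more than $2^n$ iterations. Throughout these iterations, the equilibrium conditions are violated by at least $2^{-n}n^{-O(1)}$, which is essentially the most that the $O(1/\epsilon)$ bound permits. For each remaining toll, i.e., each two-part scheme, SD is polynomial on rational unit instances with bounded $U$ (Corollary 5.3).

We know of no published superpolynomial lower bound for SD on traffic equilibrium problems. Our construction makes the algorithm run a binary counter, a device familiar from lower bounds for pivoting rules (see, e.g., Friedmann et al., 2014). The new feature is the use of one kink at two scales. At a coarse scale, it makes one OD pair behave like many. At a fine scale, it drives the counter.

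In what follows, Chapter 2 classifies the pricing functions. Chapter 3 states the algorithm and a general upper bound. Chapter 4 proves the lower bound, Chapter 5 treats two-part pricing, and Chapter 6 concludes.

## CHAPTER 2: PRICING FUNCTIONS WITH AND WITHOUT A KINK

Let $\ell$ be the distance travelled in the tolling area. We consider the family denoted $T^{max}$ by Lawphongpanich and Yin (2012), with any finite number of pieces:

$$T(0)=0,\qquad T(\ell)=\max_i\{\beta_i+\mu_i\ell\}\quad\text{for }\ell>0 .$$

We assume that every $\mu_i\ge 0$ and that $T\ge 0$. There are two cases.

If $T(\ell)=\beta+\mu\ell$ for all $\ell>0$, then $\beta,\mu\ge0$ and $T$ is a *two-part scheme*. Area-based pricing ($\mu=0$) and linear pricing ($\beta=0$) are special cases.

Otherwise, $T$ has a *kink*. Write $x^+=\max\{x,0\}$. Then there are numbers $\ell_0>\ell_1>0$, $\mu\ge0$ and $\nu>0$ such that

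$$T(\ell)=T(\ell_0)+\mu(\ell-\ell_0)+\nu(\ell-\ell_0)^+\qquad\text{whenever }|\ell-\ell_0|\le\ell_1. \tag{2.1}$$

In words, the per-mile rate rises by $\nu$ at distance $\ell_0$. The three-part tariff $\beta+\nu(\ell-\ell_0)^+$ is an example.

## CHAPTER 3: SIMPLICIAL DECOMPOSITION AND A GENERAL UPPER BOUND

This chapter fixes notation and records the rate that the usual Frank-Wolfe argument gives for any toll.

The network has a set $\Omega$ of $m$ links, and parallel links are allowed. The links in $\Omega^1$ form the tolling area and have lengths $l_a>0$. The other links form $\Omega^2$. Paths are simple, $\delta_{ar}$ indicates whether link $a$ is on path $r$, and the toll on $r$ is $\tau_r=T(\sum_{a\in\Omega^1}\delta_{ar}l_a)$. A path-flow vector $\boldsymbol f\ge0$ induces link flows $v_a$ and demands $d_k$ for the OD pairs $k\in K$.

Travel times $s_a$ are positive and nondecreasing. Inverse demands $D_k^{-1}$ are nonnegative and nonincreasing. All of these functions are assumed to be $L$-Lipschitz. The tolled user equilibrium (TUE) problem is

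$$\min_{\boldsymbol f\ge0}\ \Phi(\boldsymbol f)=\sum_{a\in\Omega}\int_0^{v_a}s_a(x)\,dx-\sum_{k\in K}\int_0^{d_k}D_k^{-1}(x)\,dx+\sum_r\tau_rf_r .$$

The *reduced cost* of a path $r$ of OD pair $k$ is

$$R_r(\boldsymbol f)=\frac{\partial\Phi}{\partial f_r}=\sum_a\delta_{ar}s_a(v_a)+\tau_r-D_k^{-1}(d_k).$$

In this notation, the algorithm of Lawphongpanich and Yin (2012, Chapter 4) reads as follows.

**Simplicial Decomposition**

Step 1: Set $\Pi=\emptyset$, $\boldsymbol f^0=0$ and $t=0$.

Step 2: For each OD pair, find a path that minimizes $R_r(\boldsymbol f^t)$.

Step 3: Stop if none of these paths has a negative reduced cost.

Step 4: Add those with negative reduced costs to $\Pi$.

Step 5: Let $\boldsymbol f^{t+1}$ solve the master problem, i.e., minimize $\Phi$ over the flows supported on $\Pi$. Increase $t$ by one and return to Step 2.

We assume that TUE and the master problems have optimal solutions. This is automatic when the slopes of the $s_a$ are bounded away from zero. A master solution is characterized by

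$$R_r(\boldsymbol f)\ge0\ \ \text{for all } r\in\Pi,\qquad R_r(\boldsymbol f)=0\ \text{ if }f_r>0. \tag{3.1}$$

Fix an optimal solution $\boldsymbol f^*$ of TUE, and let $\bar d$ be its total demand. Define the error $h_t=\Phi(\boldsymbol f^t)-\Phi(\boldsymbol f^*)$ and the *gap* $g_t=(-\min_rR_r(\boldsymbol f^t))^+$. Let $N(\epsilon)$ be the first $t$ with $g_t\le\epsilon$. This is the practical stopping rule that Lawphongpanich and Yin propose, and $N(0)$ corresponds to exact termination.

**Lemma 3.1:** Let $B=(m+1)L$. Every iteration satisfies

$$h_t-h_{t+1}\ge g_t^2/(2B). \tag{3.2}$$

Moreover, $h_t\le 2B\bar d^{\,2}/(t+1)$, and for $\epsilon>0$ at most $4B\bar d/\epsilon+1$ iterates have $g_t>\epsilon$.

**Proof:** If $g_t>0$, Step 4 adds a path with reduced cost $-g_t$. Placing $x$ units of flow on it changes $\Phi$ by at most $-g_tx+Bx^2/2$. Taking $x=g_t/B$ gives (3.2).

If $\bar d=0$, then $\boldsymbol f^0$ is optimal, so assume $\bar d>0$. Convexity and (3.1) give $h_t\le\sum_rR_r(\boldsymbol f^t)(f^t_r-f^*_r)\le g_t\bar d$. Hence $0\le h_{t+1}\le h_t-h_t^2/(2B\bar d^{\,2})$. This implies $h_0\le2B\bar d^{\,2}$ and, while the errors are positive, $1/h_{t+1}\ge1/h_t+1/(2B\bar d^{\,2})$. The bound on $h_t$ follows.

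After $\lceil2B\bar d/\epsilon\rceil$ iterations, the error is at most $\epsilon\bar d$. By (3.2), at most $2B\bar d/\epsilon$ further iterates have $g_t>\epsilon$. □

A *unit instance* has one OD pair, $s_a(v_a)=c_a+v_a$ with $c_a>0$, and $D^{-1}(d)=(U-d)^+$ with $U>0$. Because path costs are positive, (3.1) forces $d<U$ at every master solution and at equilibrium. Thus, $D^{-1}(d)=U-d$ at every iterate, and Lemma 3.1 yields

$$N(\epsilon)\le4(m+1)U/\epsilon+1. \tag{3.3}$$

## CHAPTER 4: A LOWER BOUND FOR PRICING FUNCTIONS WITH A KINK

This chapter shows that (3.3) is nearly attained on networks with very few links relative to $1/\epsilon$.

**Theorem 4.1:** There is an absolute constant $C$ with the following property. Let $T$ have a kink as in (2.1), and let $n\ge4$. Then there is an acyclic unit instance with at most $n^C$ links and $U\le T(2\ell_0)$ on which, however ties are broken,

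$$g_t>\nu\ell_1\,n^{-C}\,2^{-n}\qquad\text{for all }t\le2^n .$$

Section 4.1 builds the instance, and Section 4.2 shows how to predict Step 2 without solving the master problem exactly. Section 4.3 follows the first $4n^2+n$ iterations. Section 4.4 shows that the algorithm then counts in binary.

### 4.1. The instance

We use the following constants, where $i=1,\dots,n$:

$$H=n^4,\qquad \omega_i=\Big(2+\frac1n\Big)^{i-n},\qquad \theta=\frac{\omega_1}{4n^3},\qquad \rho=2n^2,\qquad \alpha=(n-1)\rho-n^2=2n^3-3n^2 .$$

Because $(1+\frac1{2n})^{n-1}<2$, we have $2^{-n}\le\omega_1\le\omega_i\le1$.

*Segments.* A segment is a pair of parallel links, called its upper and lower lanes. There are $n$ blocks, and block $i$ consists of the segments $(i,1),\dots,(i,2n)$. The segments form a directed tree with one trunk and $n$ branches:

- The trunk passes through blocks $n,n-1,\dots,1$ in this order. Within block $i$, it consists of the $n+1$ segments $(i,n),(i,n+1),\dots,(i,2n)$.
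- Branch $i$ leaves the trunk at the end of $(i,n)$. It consists of the $n-1$ segments $(i,n-1),(i,n-2),\dots,(i,1)$.

*Routes.* Table 4.1 lists $q=n(2n+1)$ directed paths in this tree. We call them routes and denote them by $[i,p]$. A route is *long* if $p=0$ and *short* otherwise. A *pattern* of a route is a subset of its segments, namely those on which a driver takes the upper lane.

Table 4.1: The routes, for $i=1,\dots,n$

| Route | Segments | First pattern | Second pattern | Allowance $\lambda$ |
|---|---|---|---|---|
| $[i,0]$ | trunk segments of blocks $n,\dots,i+1$, then $(i,n),(i,n-1),\dots,(i,1)$ | $\emptyset$ | none | $n^2$ |
| $[i,p]$, $1\le p<2n$ | $(i,p)$ and $(i,p+1)$ | $\{(i,p)\}$ | $\{(i,p+1)\}$ | $2\rho$ |
| $[i,2n]$ | $(i,2n-1)$ and $(i,2n)$ | both segments | $\emptyset$ | $0$ |

Route $[i,p]$ has *volume* $V_p=(4n+1-2p)H$. As there is only one OD pair, this chapter uses $k=1,\dots,q$ to number the routes in an arbitrary order. We write $V(k)$ and $\lambda(k)$ for the volume and allowance of route $k$. Let

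$$d^\circ=\sum_kV(k),\qquad\Lambda=3n^2d^\circ,\qquad\kappa=q\,(100n^2\Lambda)^2 .$$

*Ramps.* On-ramp $k$ is a chain of $\kappa$ links from the origin to the first node of route $k$. Off-ramp $k$ is a single link from the last node of route $k$ to the destination. The network therefore has $m=q(\kappa+1)+4n^2$ links. Put $M=3md^\circ$. Both $m$ and $M$ are polynomial in $n$.

Every path uses one on-ramp $k$ and one off-ramp $k'$. It is *regular* if $k=k'$. Because the segments form a tree, a regular path follows route $k$ and is determined by its pattern.

*Tolling area.* Let $\Delta=\ell_1/(4q)$ and $\xi=\Delta\theta/(2M)$. The tolled links and their lengths are as follows:

- The first link of on-ramp $k$ has length $\ell_0/2+k\Delta-\xi\lambda(k)$.
- Off-ramp $k$ has length $\ell_0/2-k\Delta$.
- The upper lane of each trunk segment has length $\xi$.
- The lower lane of each branch segment has length $\xi\rho$.

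All these lengths are positive. For a path $r$, let $\varphi_r$ be its number of upper trunk lanes plus $\rho$ times its number of lower branch lanes. A path meets at most one branch, so $0\le\varphi_r\le n(n+1)+(n-1)\rho\le2n^3$. The tolled distance of the path is

$$\ell=\ell_0+(k-k')\Delta+\xi(\varphi_r-\lambda(k)). \tag{4.1}$$

In particular, $|\ell-\ell_0|\le q\Delta\le\ell_1$, and (2.1) applies to every path.

*Reference flow.* Define

$$\bar x_{(i,1)}=4H+2n-1-2n\omega_i,\qquad\bar x_{(i,p)}=-1\quad(p\ge2).$$

Send the volume of every route along the regular path with its first pattern. Then, on each segment $e$, move $\bar x_e/2$ units from the upper to the lower lane. Call the resulting link-flow vector $\boldsymbol v^\circ$. Before the move, the upper lane of $(i,1)$ carries $V_1$, and the lower lane of $(i,p)$ carries at least $V_{p-1}$ for $p\ge2$. Hence $0\le v^\circ_a\le d^\circ$ for all $a$.

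The next lemma chooses the remaining data so that TUE becomes a least-squares problem around $\boldsymbol v^\circ$.

**Lemma 4.2:** Let $\zeta=\nu\Delta/(2M)$. There are constants $c_a>0$ and $0<U\le T(2\ell_0)$ such that, when flows and costs are measured in units of $\zeta$ and the inverse demand is in its linear range,

$$R_r(\boldsymbol f)=\sum_a\delta_{ar}(v_a-v_a^\circ)+(d-d^\circ)+\psi_r. \tag{4.2}$$

For a regular path on route $k$, $\psi_r=\theta(\varphi_r-\lambda(k))^+\le1/2$. For an irregular path, $\psi_r\ge M-1$.

**Proof:** Start with $c'_a=-\zeta v_a^\circ$, and subtract $\mu l_a$ if $a\in\Omega^1$. In addition, subtract $\zeta kM$ on the first link of on-ramp $k$ and add $\zeta kM$ on off-ramp $k$.

For each node, let $\pi$ be the largest value of $\sum_a(|c'_a|+\zeta)$ along a path from the origin to that node. Let $\pi^*$ be its value at the destination. Set

$$c_a=c_a'+\pi(\text{head of }a)-\pi(\text{tail of }a),\qquad U=\pi^*+T(\ell_0)-\mu\ell_0+\zeta d^\circ .$$

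Then $c_a\ge\zeta>0$. The paths on route $[1,2n]$ have $\ell\ge\ell_0$, so $\pi^*\ge\mu\ell_0$ and $U>0$. In the other direction,

$$\pi^*+\zeta d^\circ\le\mu(\ell_0+\ell_1)+\zeta(2qM+md^\circ+m+d^\circ)\le\mu(\ell_0+\ell_1)+3q\zeta M\le\mu(\ell_0+\ell_1)+\nu\ell_1 .$$

Thus, $U\le T(\ell_0+\ell_1)\le T(2\ell_0)$.

The potentials telescope along a path. By (2.1), the reduced cost in the original units is

$$\sum_a\delta_{ar}(v_a-\zeta v_a^\circ)+(d-\zeta d^\circ)-\zeta M(k-k')+\nu(\ell-\ell_0)^+ .$$

Substituting (4.1) and changing units gives (4.2) with

$$\psi_r=-M(k-k')+\big(2M(k-k')+\theta(\varphi_r-\lambda(k))\big)^+ .$$

For $k=k'$, this is the stated value, and it is at most $2n^3\theta\le1/2$. For $k<k'$, it is at least $M$. For $k>k'$, it is at least $M-2\rho\theta\ge M-1$. □

We use these units until the end of the proof of Theorem 4.1. By (3.1) and (4.2), each master solution minimizes

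$$\tfrac12\|\boldsymbol v-\boldsymbol v^\circ\|_2^2+\tfrac12(d-d^\circ)^2+\sum_r\psi_rf_r \tag{4.3}$$

over the flows supported on $\Pi$. For all other flows, we take (4.2), i.e., the gradient of (4.3), as the definition of $R_r$.

### 4.2. Predicting the path generated in Step 2

For a segment $e$, let $x_e$ be the value of $v_a-v_a^\circ$ on its upper lane minus the value on its lower lane. If every route carries its volume on its first pattern, then $x_e=\bar x_e$. For a regular path $r$ with pattern $P$, define

$$Q_r=\sum_{e\in P}x_e+\psi_r .$$

By (4.2), two regular paths on the same route satisfy $R_r-R_{r'}=Q_r-Q_{r'}$.

Suppose that $\Pi$ contains only regular paths. A route is *open* if it has a path in $\Pi$ and *closed* otherwise. A *trial flow* is a vector $\hat{\boldsymbol f}\ge0$ supported on $\Pi$ that has two properties:

- Each open route carries exactly its volume.
- On each open route, the utilized paths minimize $Q_r$ among that route's paths in $\Pi$.

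Hats indicate values at $\hat{\boldsymbol f}$. The *saving* of a regular path $r$ on an open route is $S_r=\hat Q_{r'}-\hat Q_r$, where $r'$ is any utilized path on that route.

Outside its on-ramp, a path has at most $2n^2+1$ links. Because $|\hat v_a-v_a^\circ|$ and $|\hat d-d^\circ|$ are at most $d^\circ$, a regular path on route $k$ satisfies

$$|\hat R_r|\le\Lambda\ \text{ if $k$ is open},\qquad|\hat R_r+\kappa V(k)|\le\Lambda\ \text{ if $k$ is closed}. \tag{4.4}$$

The long on-ramps keep the flow on each open route close to its volume. For this reason, a trial flow is a good substitute for the master solution.

**Lemma 4.3:** Let $\hat{\boldsymbol f}$ be a trial flow and $\boldsymbol f$ a master solution for $\Pi$. Let $u=1$. If all routes are open and $|\hat x_e|\le2n^2\theta$ for all $e$, we may instead let $u=\theta$. Then:

(a) Every path that minimizes $R_r(\boldsymbol f)$ is regular.

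(b) Regular paths on open routes satisfy $|R_r(\boldsymbol f)+S_r|\le u/10$.

(c) Regular paths on closed routes satisfy $|R_r(\boldsymbol f)-\hat R_r|\le1/10$.

**Proof:** For an open route $k$, let $\hat R(k)$ be the common reduced cost of its utilized paths at $\hat{\boldsymbol f}$. We have $|\hat R(k)|\le u\Lambda$. For $u=1$, this is (4.4). For $u=\theta$, the vector $\hat{\boldsymbol v}-\boldsymbol v^\circ$ vanishes on the ramps and equals $\pm\hat x_e/2$ on the lanes, and $\hat d=d^\circ$. Hence $|\hat R(k)|\le(2n^4+2n^3)\theta\le\theta\Lambda$.

Let $E_k$ be the flow on open route $k$ under $\boldsymbol f$ minus $V(k)$. Let $E^2$ be the sum of $(d-\hat d)^2$ and of $(v_a-\hat v_a)^2$ over all lanes and off-ramps. The second property of a trial flow gives $\sum_r\hat R_r(f_r-\hat f_r)\ge\sum_k\hat R(k)E_k$. Expanding (4.3) around $\hat{\boldsymbol f}$ and using the optimality of $\boldsymbol f$ yields

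$$0\ge\sum_{k\text{ open}}\Big(\hat R(k)E_k+\frac\kappa2E_k^2\Big)+\frac{E^2}2\ge-\frac{qu^2\Lambda^2}{2\kappa}+\frac{E^2}2 .$$

Thus, the demand and every lane and off-ramp flow are within $u/(100n^2)$ of their trial values. The on-ramp of a closed route is empty under both flows, so (c) follows.

Each $Q_r$ is within $u/25$ of $\hat Q_r$. Each open route carries positive flow under $\boldsymbol f$, because its off-ramp does. By (3.1), a regular path on an open route therefore has $R_r(\boldsymbol f)=Q_r-\min_{r'}Q_{r'}$, where $r'$ ranges over that route's paths in $\Pi$. At $\hat{\boldsymbol f}$, the right-hand side equals $-S_r$. This proves (b).

Finally, compare an irregular path with a regular one that has the same on-ramp. The reduced cost of the former is larger by at least $M-\frac32-2(2n^2+1)(d^\circ+1)>0$. This proves (a). □

To construct trial flows, suppose that all routes carry their volumes and that the short ones use only their first and second patterns. Fix a block $i$. Let $G_p$ be the flow on the second pattern of $[i,p]$, with $G_0=0$. Let $Y_p$ be the flow that long routes place on the upper lane of $(i,p)$. Moving one unit from a lower to an upper lane raises $x_e$ by two, so

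$$x_{(i,p)}=\bar x_{(i,p)}+2Y_p+2\cdot\begin{cases}G_{p-1}-G_p,&p\le2n-2,\\G_{2n-2}-G_{2n-1}-G_{2n},&p=2n-1,\\G_{2n-1}-G_{2n},&p=2n.\end{cases} \tag{4.5}$$

The flows are feasible if $0\le G_{2n}\le H$ and $0\le G_p\le3H$ for $p<2n$.

**Lemma 4.4:** Let $Y=\sum_pY_p$. Suppose that $|y|\le2n^2$ and $Y\le n(\omega_i+\theta y)$. Then there are feasible $G_1,\dots,G_{2n}$ for which $x_{(i,p)}=\theta y$ for all $p$ and the first pattern of $[i,2n]$ carries $\frac12(n(\omega_i+\theta y)-Y)$.

**Proof:** Let $J_p=\frac12\sum_{p'\le p}(\bar x_{(i,p')}+2Y_{p'}-\theta y)$. Set

$$G_p=J_p\ \ (p\le2n-2),\qquad G_{2n}=J_{2n}/2,\qquad G_{2n-1}=J_{2n-1}-G_{2n}.$$

Substitution in (4.5) gives $x_{(i,p)}=\theta y$ for all $p$.

We have $\sum_{p'\le p}\bar x_{(i,p')}=4H+2n-p-2n\omega_i$ and $0\le Y\le n(\omega_i+\theta y)\le2n$. It follows that $|J_p-2H|\le4n$ for every $p$ and that

$$H-G_{2n}=\tfrac12\big(n(\omega_i+\theta y)-Y\big)\in[0,n].$$

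Since $H\ge4n$, all the flows are feasible. □

### 4.3. The initial iterations

The algorithm first opens all routes. It then generates the second patterns, which equalize $x_e$ within each block.

**Lemma 4.5:** The first $q$ iterations generate exactly the first patterns of all routes. The gap exceeds one in each of these iterations.

**Proof:** We show by induction that $\Pi$ consists of first patterns and that no open route has a larger second index than a closed one. This holds for $\Pi=\emptyset$. Placing the volume of each open route on its only path gives a trial flow.

Consecutive volumes differ by $2H$, every volume is at least $H$, and $\kappa H>4\Lambda$. By (4.4), all savings are at most $2\Lambda$. Lemma 4.3 and (4.4) therefore imply that Step 2 selects a closed route $[i,p]$ with the smallest $p$, and that the gap exceeds one.

It remains to identify the pattern. The value $\hat x_e$ equals $\bar x_e$, plus the volumes of the closed routes whose first patterns use the lower lane of $e$, minus the volumes of those using its upper lane. There are three cases:

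- If $p=0$, every segment of the route has $\hat x_e\ge-1+V_0-V_1\ge1$. Here we use the fact that first patterns place at most $V_1$ on any upper lane.
- If $1\le p<2n$, then $\hat x_{(i,p)}\le\bar x_{(i,p)}-V_p\le-1$ and $\hat x_{(i,p+1)}\ge-1+V_p-V_{p+1}-H\ge1$.
- If $p=2n$, both segments have $\hat x_e=-1-H$.

In each case, $\hat x_e\le-1$ on the first pattern and $\hat x_e\ge1$ on the rest of the route. Because $0\le\psi_r\le1/2$, any other pattern has a value $\hat Q_r$ that is larger by at least $1/2$. By Lemma 4.3(c), Step 2 selects the first pattern. □

**Lemma 4.6:** The next $2n^2$ iterations generate exactly the second patterns of all short routes. The gap exceeds one in each of these iterations.

**Proof:** We show by induction that the second patterns present in block $i$ are those of $[i,1],\dots,[i,b_i]$ for some $b_i\ge0$. Call the block finished if $b_i=2n$.

We first construct a trial flow. The long routes use only lower lanes, so every $Y_p=0$. In a finished block, apply Lemma 4.4 with $y=-1$. The first and second patterns of each short route then have the same value of $\hat Q$. All savings in the block are at most $\theta$.

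In an unfinished block, write $b=b_i$ and let

$$X=\frac{\bar x_{(i,1)}-b}{b+1}\ge2n^3-1 .$$

Set $G_p=\frac12(b+1-p)(X+1)$ for $1\le p\le b$ and $G_p=0$ for $p>b$. These flows are feasible because $G_p\le\frac12(\bar x_{(i,1)}+1)\le3H$. By (4.5), $\hat x_{(i,p)}=X$ for $p\le b+1$ and $\hat x_{(i,p)}=-1$ otherwise. For $1\le p\le b$, both patterns of $[i,p]$ in $\Pi$ have $\hat Q=X$. Thus, we have a trial flow.

The savings on the short routes of an unfinished block are as follows:

- The second pattern of $[i,b+1]$ saves $X+1$ if $b+1<2n$, and it saves $2X+2\theta$ if $b+1=2n$. The other patterns of this route save at most $X+\theta$.
- Paths on $[i,p]$ with $p\le b$ save at most $X$.
- Paths on $[i,p]$ with $b+1<p<2n$ save at most $1$.
- If $b+1<2n$, paths on $[i,2n]$ save at most $X+\theta$.

Finally, $\hat x_e\ge-1$ for all $e$, so paths on long routes save at most $2n^2+1/2<X$.

Hence, every other regular path saves at least $1-\theta$ less than the second pattern of $[i,b_i+1]$ for some unfinished block $i$. By Lemma 4.3 with $u=1$, Step 2 selects one of these second patterns and the gap exceeds one. □

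### 4.4. The counter

Write an integer $z\in\{0,\dots,2^n-1\}$ as $z=\sum_iz_i2^{i-1}$ with $z_i\in\{0,1\}$. For $z<2^n-1$, let $j(z)$ be the position of its lowest zero bit. Let $r(z)$ be the regular path on the long route $[j(z),0]$ that takes upper lanes in the blocks with $z_i=0$ and lower lanes in all other blocks.

**Lemma 4.7:** Let $z<2^n-1$. Suppose that $\Pi$ consists of all first and second patterns together with $r(0),\dots,r(z-1)$. Then Step 2 generates $r(z)$, and the gap exceeds $\theta$.

**Proof:** Let $Z_i$ be the number of zero bits of $z$ above position $i$. Define

$$y_i=\begin{cases}-1,&z_i=0,\\ \big(\alpha+(n+1)Z_i\big)/n,&z_i=1.\end{cases}$$

If $z_i=1$, then $\rho-3n=\alpha/n\le y_i\le\rho=2n^2$. We construct a trial flow with $\hat x_e=\theta y_i$ throughout block $i$ and then compare the savings.

*The flow.* For each $j$ with $z_j=1$, let $z^{(j)}$ agree with $z$ above position $j$, have a zero at $j$, and have ones below $j$. Then $z^{(j)}<z$, so $r(z^{(j)})$ is a path in $\Pi$ on route $[j,0]$. Give it flow $F_j=\omega_j+\theta y_j\le2$. Put $F_j=0$ if $z_j=0$. The remaining volume of each long route uses the empty pattern.

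If $z_i=1$, only $r(z^{(i)})$ among these paths uses upper lanes in block $i$, and it uses $n$ of them. In the notation of Lemma 4.4,

$$Y=nF_i=n(\omega_i+\theta y_i).$$

If $z_i=0$, each path $r(z^{(j)})$ with $j<i$ uses $n+1$ upper lanes in block $i$. Summing the geometric series gives $(n+1)\sum_{j<i}\omega_j=n(\omega_i-\omega_1)$. Since $\omega_1=4n^3\theta$,

$$Y=(n+1)\sum_{j<i}F_j\le n(\omega_i-\omega_1)+2n^2(n^2-1)\theta\le n(\omega_i-\theta).$$

In both cases, Lemma 4.4 provides flows on the short routes such that $\hat x_e=\theta y_i$ throughout block $i$. The first pattern of $[i,2n]$ carries no flow when $z_i=1$.

*The flow is a trial flow.* For $1\le p<2n$, both patterns of $[i,p]$ in $\Pi$ have $\hat Q=\theta y_i$. A pattern $P$ of $[i,2n]$ has $\hat Q=|P|\,\theta(y_i+1)\ge0$, and this value is zero for the utilized patterns.

On the long route $[j,0]$, the empty pattern has $\hat Q=\theta\alpha$. The other paths of this route in $\Pi$ are the $r(z')$ with $z'<z$ and $j(z')=j$. Such a path uses no lower branch lane and at most $(n-1)(n+1)+1=n^2$ trunk segments. Hence $\psi_{r(z')}=0$ and

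$$\hat Q_{r(z')}/\theta=ny_j+(n+1)\sum_{i>j:\ z'_i=0}y_i. \tag{4.6}$$

Suppose first that $z'$ and $z$ agree above position $j$. Since $z'$ has only ones below $j$, the inequality $z'<z$ forces $z_j=1$. Then $z'=z^{(j)}$, and (4.6) equals $\alpha$ by the definition of $y_j$.

Otherwise, at the highest position $i>j$ where they differ, $z'_i=0$ and $z_i=1$. Bounding all other $y$-values below by $-1$ shows that (4.6) is at least

$$(n+1)\alpha/n-n^2=\alpha+n^2-3n>\alpha .$$

Thus, the utilized paths minimize $\hat Q$ among the paths of their routes in $\Pi$.

*The savings.* By the values just computed, a path on a short route of block $i$ saves at most $\theta|y_i|\le\theta\alpha$.

Next, consider a long route $[j,0]$ with $z_j=1$. Dropping the positive part in $\psi_r$ shows that a path with pattern $P$ satisfies

$$\hat Q_r\ge\theta\alpha+\sum_{e\in P\text{ on the trunk}}(\hat x_e+\theta)+\sum_{e\in P\text{ on branch }j}\theta(y_j-\rho)\ge\theta\alpha-3n(n-1)\theta .$$

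Its saving is therefore at most $3n^2\theta\le\theta\alpha$.

Finally, consider a long route $[j,0]$ with $z_j=0$. The pattern consisting of all its segments with $\hat x_e<0$ has $\psi_r=0$ and saves

$$\theta\big(\alpha+n+(n+1)Z_j\big).$$

Because $|\hat x_e|\ge\theta$ for all $e$, every other pattern of this route saves at least $\theta$ less. Among the zero positions of $z$, the count $Z_j$ has its unique maximum at $j=j(z)$. The corresponding path is $r(z)$.

Thus, $r(z)$ saves at least $\theta(\alpha+n)$, and it saves at least $\theta$ more than any other regular path. Lemma 4.3 with $u=\theta$ completes the proof. □

In words, a long route crosses $n$ segments of its own block and $n+1$ segments of each higher block. When a higher bit changes from zero to one, this extra segment makes all paths previously generated for the lower bits too expensive. Although they remain in $\Pi$, the lower bits return to zero and must be set again with new paths. Table 4.2 illustrates this.

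Table 4.2: The first states of the counter for $n=4$, where $\alpha=80$

| $z_4z_3z_2z_1$ | $(y_4,y_3,y_2,y_1)$ | Route of $r(z)$ | Saving$/\theta$ |
|---|---|---|---|
| 0000 | $(-1,-1,-1,-1)$ | $[1,0]$ | 99 |
| 0001 | $(-1,-1,-1,23.75)$ | $[2,0]$ | 94 |
| 0010 | $(-1,-1,22.5,-1)$ | $[1,0]$ | 94 |
| 0011 | $(-1,-1,22.5,22.5)$ | $[3,0]$ | 89 |
| 0100 | $(-1,21.25,-1,-1)$ | $[1,0]$ | 94 |

**Proof of Theorem 4.1:** By Lemmas 4.5–4.7, the gap exceeds $\theta$ for all $t\le4n^2+n+2^n-2$. In the original units, it exceeds

$$\zeta\theta\ge\frac{\nu\ell_1}{8qM}\cdot\frac{2^{-n}}{4n^3}.$$

The numbers $q$, $m$ and $M$ are polynomials in $n$ that do not depend on $T$. Lemma 4.2 gives the bound on $U$. □

**Corollary 4.8:** Fix a pricing function with a kink. For every sufficiently small $\epsilon>0$, there is a unit instance with $U\le T(2\ell_0)$ and $O(\log^C(1/\epsilon))$ links on which

$$N(\epsilon)=\Omega\left(\frac{1}{\epsilon\log^C(1/\epsilon)}\right).$$

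Every unit instance satisfying these bounds on $U$ and the number of links has $N(\epsilon)=O(\epsilon^{-1}\log^C(1/\epsilon))$.

**Proof:** Apply Theorem 4.1 with the largest $n$ for which $\nu\ell_1n^{-C}2^{-n}\ge\epsilon$. Then $n\le\log_2(\nu\ell_1/\epsilon)$ and $N(\epsilon)>2^n>\nu\ell_1/(2\epsilon(n+1)^C)$. The upper bound is (3.3). □

The objective value converges just as slowly. Summing (3.2) from $t=2^{n-1}$ to $2^n$ gives $h_t\ge(\nu\ell_1)^2n^{-O(1)}/t$ at $t=2^{n-1}$. For a fixed toll, this matches Lemma 3.1 up to a power of $\log t$.

The difficulty does not come from Step 2. By the choice of lengths, the tolled distance accumulated along a path takes only polynomially many values. Dynamic programming over pairs of a node and a distance therefore finds a cheapest path in polynomial time.

Almost all links belong to on-ramps. Replacing each on-ramp by one link with slope $\kappa$ leaves the iterates unchanged. The resulting network has $m=O(n^2)$ links and slopes between $1$ and $n^{O(1)}$, and SD takes $2^{\Omega(\sqrt m)}$ iterations on it.

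## CHAPTER 5: AN UPPER BOUND FOR TWO-PART PRICING

This chapter assumes that $T(\ell)=\beta+\mu\ell$ for $\ell>0$ and that all OD pairs share one origin. Lawphongpanich and Yin (2012, Section 5.3) describe two-part pricing with link flows by separating the users who pay from those who do not. We use the same separation to analyze the path-based algorithm. Section 5.1 describes the feasible flows by cut inequalities, and Section 5.2 derives the convergence rate.

### 5.1. A cut description of toll-free flows

Let $A$ be the node-arc incidence matrix. Let $\boldsymbol E_k$ have entry $1$ at the origin, $-1$ at destination $k$, and zeros elsewhere. Consider vectors $\boldsymbol w=(\boldsymbol v,\boldsymbol d,\eta)$ with $A\boldsymbol v=\sum_kd_k\boldsymbol E_k$, where the scalar $\eta$ represents the total toll-free flow. Because $\boldsymbol v$ determines $\boldsymbol d$, these vectors form a space of dimension at most $m+1$.

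Let $\mathcal C$ be the cone in this space defined by $\boldsymbol v\ge0$, $\boldsymbol d\ge0$, $\eta\ge0$, and

$$\eta\le\sum_{a\in\Omega^2\text{ leaving }S}v_a+\sum_{k:\text{ destination }k\in S}d_k\qquad\text{for every node set $S$ containing the origin}. \tag{5.1}$$

All these inequalities have coefficients in $\{0,\pm1\}$. Let $\eta^{max}(\boldsymbol v)$ be the smallest right-hand side in (5.1). By the max-flow min-cut theorem, it is the largest flow that can leave the origin on $\Omega^2$, with capacities $v_a$ on the links and $d_k$ at the destinations.

One unit of flow on path $r$ gives an integer vector $\boldsymbol w_r\in\mathcal C$, whose last coordinate is one if $r$ is toll-free and zero otherwise. Write $\boldsymbol w(\boldsymbol f)=\sum_rf_r\boldsymbol w_r$ and $|\boldsymbol d|=\sum_kd_k$. Then $\Phi(\boldsymbol f)=\Psi(\boldsymbol w(\boldsymbol f))$ for the convex function

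$$\Psi(\boldsymbol w)=\sum_a\int_0^{v_a}s_a(x)\,dx-\sum_k\int_0^{d_k}D_k^{-1}(x)\,dx+\mu\sum_{a\in\Omega^1}l_av_a+\beta(|\boldsymbol d|-\eta).$$

Let $\boldsymbol w^t=\boldsymbol w(\boldsymbol f^t)$ and $\boldsymbol\gamma=\nabla\Psi(\boldsymbol w^t)$, so that $\boldsymbol\gamma^T\boldsymbol w_r=R_r(\boldsymbol f^t)$. The exchange argument in the next proof is adapted from Garber and Hazan (2016).

**Lemma 5.1:** Every $\boldsymbol w'=(\boldsymbol v',\boldsymbol d',\eta')\in\mathcal C$ satisfies

$$\boldsymbol\gamma^T(\boldsymbol w^t-\boldsymbol w')\le g_t\big(|\boldsymbol d'|-|\boldsymbol d^t|+(m+1)\|\boldsymbol w^t-\boldsymbol w'\|_1\big).$$

**Proof:** For any $\boldsymbol w\in\mathcal C$, split $\boldsymbol v$ into a toll-free flow of value $\eta$ and a remainder. Decompose both into paths and cycles, and discard the cycles. The resulting path flow has demands $\boldsymbol d$, link flows at most $\boldsymbol v$, and toll-free flow at least $\eta$. The link coordinates of $\boldsymbol\gamma$ are positive, and its last coordinate is $-\beta\le0$. Since every path has reduced cost at least $-g_t$,

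$$\boldsymbol\gamma^T\boldsymbol w\ge-g_t|\boldsymbol d|. \tag{5.2}$$

Now choose $\tilde{\boldsymbol f}$ with the largest total flow subject to $0\le\tilde{\boldsymbol f}\le\boldsymbol f^t$ and $\boldsymbol u=\boldsymbol w'-\boldsymbol w(\tilde{\boldsymbol f})\in\mathcal C$. The feasible set is compact and contains zero. Write the inequalities defining $\mathcal C$ as $\boldsymbol a^T\boldsymbol w\ge0$. Among those tight at $\boldsymbol u$, choose $\boldsymbol a_1,\dots,\boldsymbol a_p$, with $p\le m+1$, that span all the tight ones as linear functions on our space.

If $\tilde f_r<f_r^t$, some tight inequality has $\boldsymbol a^T\boldsymbol w_r>0$, since otherwise $\tilde f_r$ could be increased. Hence, some $\boldsymbol a_i^T\boldsymbol w_r$ is nonzero. These numbers are nonnegative integers, so $\sum_i\boldsymbol a_i^T\boldsymbol w_r\ge1$. It follows that

$$\sum_r(f_r^t-\tilde f_r)\le\sum_i\boldsymbol a_i^T\big(\boldsymbol w^t-\boldsymbol w(\tilde{\boldsymbol f})\big)=\sum_i\boldsymbol a_i^T(\boldsymbol w^t-\boldsymbol w')\le(m+1)\|\boldsymbol w^t-\boldsymbol w'\|_1 .$$

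By (3.1), $\boldsymbol\gamma^T\boldsymbol w^t=\boldsymbol\gamma^T\boldsymbol w(\tilde{\boldsymbol f})=0$. Therefore $\boldsymbol\gamma^T(\boldsymbol w^t-\boldsymbol w')=-\boldsymbol\gamma^T\boldsymbol u$. The total demand of $\boldsymbol u$ is $|\boldsymbol d'|-|\boldsymbol d^t|+\sum_r(f_r^t-\tilde f_r)$. Applying (5.2) to $\boldsymbol u$ completes the proof. □

### 5.2. The number of iterations

The function $\Psi$ has no curvature in $\eta$, so Lemma 5.1 does not immediately give a linear rate. The proof below shows that, once the gap is small relative to the access fee, the toll-free flow is automatically as large as the link flows permit.

**Theorem 5.2:** Let $T$ be a two-part scheme, and let all OD pairs share one origin. In addition to the assumptions of Chapter 3, suppose that, for some $\sigma>0$, $s_a(x)-s_a(x')\ge\sigma(x-x')$ for all $a$ and all $x\ge x'\ge0$. Then, for $0<\epsilon\le2(m+1)L\bar d$,

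$$N(\epsilon)\le\frac{4(m+2)^2L\bar d}{\beta}+400(m+1)^4\,\frac L\sigma\,\ln\frac{2(m+1)L\bar d}{\epsilon}+2,$$

where the first term is omitted if $\beta=0$.

**Proof:** Call iteration $t$ good if $\beta=0$ or $g_t\le\beta/(m+2)$. If $\beta>0$, Lemma 3.1 shows that at most $4(m+2)^2L\bar d/\beta+1$ iterations are not good.

Consider a good iteration and let $\Gamma=\|\boldsymbol v^t-\boldsymbol v^*\|_1$. Flow balance gives $\|\boldsymbol d^t-\boldsymbol d^*\|_1\le2\Gamma$. By (5.1), $|\eta^{max}(\boldsymbol v^t)-\eta^{max}(\boldsymbol v^*)|\le3\Gamma$.

If $\beta>0$, apply Lemma 5.1 to the vector $(\boldsymbol v^t,\boldsymbol d^t,\eta^{max}(\boldsymbol v^t))$. This gives

$$\beta\big(\eta^{max}(\boldsymbol v^t)-\eta^t\big)\le(m+1)g_t\big(\eta^{max}(\boldsymbol v^t)-\eta^t\big).$$

Since $(m+1)g_t<\beta$, we must have $\eta^t=\eta^{max}(\boldsymbol v^t)$. In this case, put $\eta'=\eta^{max}(\boldsymbol v^*)$. If $\beta=0$, put $\eta'=\min\{\eta^t,\eta^{max}(\boldsymbol v^*)\}$.

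In both cases, $\boldsymbol w'=(\boldsymbol v^*,\boldsymbol d^*,\eta')$ belongs to $\mathcal C$, satisfies $\Psi(\boldsymbol w')\le\Phi(\boldsymbol f^*)$, and has $\|\boldsymbol w^t-\boldsymbol w'\|_1\le6\Gamma$. Convexity and Lemma 5.1 yield

$$h_t\le\boldsymbol\gamma^T(\boldsymbol w^t-\boldsymbol w')\le g_t\big(2\Gamma+6(m+1)\Gamma\big)\le7(m+1)g_t\Gamma .$$

The optimality of $\boldsymbol f^*$ and the lower bound on the slopes give $h_t\ge\frac\sigma2\|\boldsymbol v^t-\boldsymbol v^*\|_2^2\ge\sigma\Gamma^2/(2m)$. Combining the last two inequalities shows that $h_t\le98(m+1)^3g_t^2/\sigma$. By (3.2), every good iteration therefore satisfies

$$h_{t+1}\le\Big(1-\frac{\sigma}{200(m+1)^4L}\Big)h_t .$$

The error never increases, and Lemma 3.1 gives $h_0\le2B\bar d^{\,2}$ and $g_t^2\le2Bh_t$. Thus, the gap is at most $\epsilon$ after $\lceil400(m+1)^4(L/\sigma)\ln(2B\bar d/\epsilon)\rceil$ good iterations. □

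Together, the two theorems classify the pricing functions of Chapter 2.

**Corollary 5.3:** Fix a pricing function $T$ as in Chapter 2, with rational parameters. The following are equivalent:

(a) $T$ is a two-part scheme.

(b) For every fixed $\bar U$, the number $N(0)$ on rational unit instances with $U\le\bar U$ is bounded by a polynomial in the encoding length of the instance.

**Proof:** If $T$ has a kink, choose $\ell_1$ to be rational. The instances of Theorem 4.1 are then rational and have encoding length $n^{O(1)}$. Thus, (b) fails for $\bar U=T(2\ell_0)$.

Now let $T$ be a two-part scheme. Let $W$ be a common denominator of $U$, $\beta$, all $c_a$, and all $\mu l_a$. If the link-incidence vectors of the utilized paths in a master solution are linearly dependent, shift flow along a dependency until one path is empty. This changes neither $\boldsymbol v$ nor $d$, so it preserves all reduced costs and (3.1). For the purpose of computing $g_t$, we may therefore assume that these vectors are independent.

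The positive path flows then solve the system

$$\sum_{r'}\Big(1+\sum_a\delta_{ar}\delta_{ar'}\Big)f_{r'}=U-\tau_r-\sum_a\delta_{ar}c_a,$$

where $r$ and $r'$ range over the utilized paths. Its matrix is integral and positive definite, has order at most $m$, and has diagonal entries at most $m+1$. By Hadamard's inequality, its determinant is at most $(m+1)^m$. By Cramer's rule, a positive gap is at least $1/(W(m+1)^m)$.

If $\bar d=0$, then $N(0)=0$. Otherwise, take $\epsilon=\min\{1/(2W(m+1)^m),\,2(m+1)\bar d\}$, so that $N(0)=N(\epsilon)$. Theorem 5.2 with $L=\sigma=1$ and $\bar d\le\bar U$ gives (b). □

## CHAPTER 6: CONCLUSIONS

The finite convergence result of Lawphongpanich and Yin (2012) cannot be strengthened to a polynomial bound for any toll in their $T^{max}$ family that has a kink. This is so even with one OD pair, identical slopes, and an easy path-generation problem. For each such toll, the worst-case number of iterations on unit instances of polylogarithmic size is $1/\epsilon$ up to polylogarithmic factors. Under a fixed two-part scheme, the same algorithm is polynomial on rational unit instances with bounded demand. The schemes for which those authors obtain a link-based convex program are therefore exactly the ones for which their path-based algorithm is fast on this class of instances.

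These are worst-case results. The polynomial that bounds the network size has a high degree, and the relevant path lengths lie exponentially close to the kink. The lower bound concerns SD as stated in Chapter 3. It does not rule out faster methods, such as those that add several paths per OD pair or stabilize the master problem. We leave open whether Theorem 5.2 extends to several origins, whether its dependence on $1/\beta$ is necessary, and how SD behaves under tolls with volume discounts.
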